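# Optimal Dimension Reduction for K-Median Clustering: A Nonlinear Embedding, Cost Guarantees, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many dimensions are needed to preserve the Euclidean K-median cost of every partition of a data set within a factor $1\pm\epsilon$. For all $K\ge2$ and $0<\epsilon<1/4$, the answer is
$$\Theta\Big(\min\Big\{\frac{\sqrt{K\log K}}{\epsilon},\ \frac{\log K}{\epsilon^2}\Big\}\Big).$$
For fixed $K$ this is $\Theta(1/\epsilon)$, whereas the best previous upper bound was $O(\epsilon^{-2}\log(1/\epsilon))$. The result holds for every power $1\le z\le2$ of the distance, including K-means, and the lower bound applies to arbitrary data-dependent embeddings. Our embedding is nonlinear, and we show that this is necessary: for $z<2$, linear maps need $\Omega(\epsilon^{-2})$ dimensions even when $K=2$.

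## 1 Introduction

K-median and K-means are two basic models of center-based clustering. The time and memory needed to solve them grow with the dimension of the data, so it is common to reduce the dimension first.

For data $A=(a_1,\dots,a_n)$ in $\mathbb R^d$ and an exponent $z\ge1$, the $(K,z)$-clustering model assigns to a partition $\mathcal V=\{I_1,\dots,I_K\}$ of the indices the cost
$$\operatorname{cost}(A,\mathcal V)=\sum_{\alpha=1}^K\operatorname{cost}(A,I_\alpha),\qquad \operatorname{cost}(A,I)=\min_{c\in\mathbb R^d}\sum_{i\in I}\|a_i-c\|^z.\tag{KZ}$$
The case $z=1$ is K-median and $z=2$ is K-means. We seek low dimensional points on which every partition has the same cost up to a factor $1\pm\epsilon$. Any clustering algorithm can then be run on those points, also under size or fairness constraints on the partition.

Earlier work has followed two directions. The first uses the oblivious maps of the Johnson–Lindenstrauss (JL) lemma. After results for K-means by Boutsidis et al. (2010), Cohen et al. (2015) and Becchetti et al. (2019), Makarychev et al. (2019) proved that $O(\epsilon^{-2}\log(K/\epsilon))$ dimensions suffice for every fixed $z$. The second direction lets the map depend on the data. For K-means, $\lceil K/\epsilon\rceil$ principal components suffice up to an additive constant in the cost (Cohen et al., 2015). For K-median, Sohler and Woodruff (2018) reduce the data to a subspace of dimension $\operatorname{poly}(K/\epsilon)$ and one extra coordinate. To our knowledge, no embedding for K-median with a subquadratic dependence on $1/\epsilon$ was known.

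The known lower bound comes from data sets of $K+1$ points, where preserving costs means preserving distances (Makarychev et al., 2019). It equals $\Omega(\min\{K,\epsilon^{-2}\log(2+\epsilon^2K)\})$ (Larsen and Nelson, 2017; Alon and Klartag, 2017), and Jain (2026) showed that such data sets give nothing more. For fixed $K$ it does not grow with $1/\epsilon$. The optimal dimension was therefore open whenever $K$ is below about $\epsilon^{-2}$.

In this paper, we will settle the question for all $K$ and $\epsilon$. Write
$$\Phi(K,\epsilon)=\min\{\epsilon^{-1}\sqrt{K\log K},\ \epsilon^{-2}\log K\}.$$
For $1\le z\le2$, we make three contributions.

1. We construct an embedding of dimension $O(\Phi(K,\epsilon))$. It keeps one subspace exactly, projects the residuals at random, and then restores their lengths.
2. We prove that every embedding, linear or not, needs $\Omega(\Phi(K,\epsilon))$ dimensions in the worst case.
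3. For $z<2$, we prove that the optimal dimension of linear maps is $\Theta(\Phi(K,\epsilon)+\epsilon^{-2})$. Nonlinear maps thus gain a quadratic factor. For the JL lemma itself they gain only a constant (Jain, 2026).

Section 2 fixes notation and states the known results that we use. Section 3 presents the embedding, Section 4 proves its optimality, and Section 5 treats linear maps. Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem Settings

**General problem setting:** We are given $1\le z\le2$, $K\ge2$, $0<\epsilon<1/4$, and a finite list $A$ of points, possibly with repetitions. Parts of a partition may be empty.

| Notation | Definition |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\mathrm{OPT}$ | $\min_{\mathcal V}\operatorname{cost}(A,\mathcal V)$ |
| $P_S$ | orthogonal projection onto $S$ |
| $X\lesssim Y$ | $X\le CY$, with $C$ depending at most on $z$ |
| $X\asymp Y$ | $X\lesssim Y$ and $Y\lesssim X$ |

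**Definition 1.** A list $B=(b_1,\dots,b_n)$ in $\mathbb R^m$ is an *$\epsilon$-sketch* of $A$ if $|\operatorname{cost}(B,\mathcal V)-\operatorname{cost}(A,\mathcal V)|\le\epsilon\operatorname{cost}(A,\mathcal V)$ for every partition $\mathcal V$ into $K$ parts. Let $m_z(K,\epsilon)$ be the least $m$ such that every $A$, in any dimension, has an $\epsilon$-sketch in $\mathbb R^m$. Define $m_z^{\rm lin}(K,\epsilon)$ in the same way, with $B$ required to be the image of $A$ under a linear map that may depend on $A$.

By Minkowski's inequality, two lists in the same space satisfy
$$\big|\operatorname{cost}(A,\mathcal V)^{1/z}-\operatorname{cost}(A',\mathcal V)^{1/z}\big|\le\Big(\sum_i\|a_i-a_i'\|^z\Big)^{1/z}.\tag{1}$$

### 2.2 Known Bounds on the Embedding Dimension

**Theorem 2** (Makarychev et al., 2019, Theorem 1.3). $m_z^{\rm lin}(K,\epsilon)\lesssim\epsilon^{-2}\log(K/\epsilon)$.

**Theorem 3** (Larsen and Nelson, 2017, Theorem 2). If $(\log_2n)^{0.5001}/\sqrt n<\delta<1$, there are $n$ points in $\mathbb R^n$ such that every map to $\mathbb R^m$ preserving their squared distances within $1\pm\delta$ has $m=\Omega(\delta^{-2}\log(\delta^2n))$.

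### 2.3 Random Projections and Random Signs

**Lemma 4** (Vershynin, 2018, Theorems 9.1.1 and 4.6.1; O'Donnell, 2014, Section 9.1). Let $\Pi\in\mathbb R^{m\times d}$ have independent $N(0,1/m)$ entries, and let $g\sim N(0,I_d)$.

1. For bounded $\mathcal T\subset\mathbb R^d$, $\ \mathbb E\sup_{x\in\mathcal T}\big|\|\Pi x\|-\|x\|\big|\lesssim m^{-1/2}\,\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle|$.
2. For $t\ge1$, with probability at least $1-2e^{-t^2}$, all unit vectors $x$ of a fixed plane satisfy $|\|\Pi x\|-1|\lesssim t/\sqrt m$. In particular, $(\mathbb E|\|\Pi x\|-1|^p)^{1/p}\lesssim\sqrt{p/m}$ for $p\ge1$.
3. A polynomial $P$ of degree at most two in independent uniform signs satisfies $\mathbb EP^4\le81(\mathbb EP^2)^2$. By Hölder's inequality, $(\mathbb EP^4)^{1/4}\lesssim\mathbb E|P|$.

## 3 A Normalized Random Projection

### 3.1 Construction of the Embedding

For a subspace $S$, write $a_i=P_Sa_i+\rho_iu_i$, where $\rho_i\ge0$ and $\|u_i\|=1$. Put $\mu_i=\rho_i^z$ and $\mu(I)=\sum_{i\in I}\mu_i$. We choose $S$ greedily, in the manner of Sohler and Woodruff (2018).

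**Proposition 5.** For every $m\ge1$ there is a subspace $S$ with $\dim S\le K+m$, $\sum_i\mu_i\le\mathrm{OPT}$, and $\|\sum_i\mu_iu_iu_i^\top\|\le2\,\mathrm{OPT}/m$.

*Proof.* Start from the span of $K$ optimal centers, so that $\sum_i\mu_i\le\mathrm{OPT}$. While $\sum_i\mu_iu_iu_i^\top$ has a unit eigenvector $v$ with eigenvalue above $2\,\mathrm{OPT}/m$, add $v$ to $S$. This multiplies $\mu_i$ by $(1-\langle u_i,v\rangle^2)^{z/2}\le1-\langle u_i,v\rangle^2/2$. Hence $\sum_i\mu_i$ drops by more than $\mathrm{OPT}/m$, which can happen at most $m$ times. ∎

With this $S$ and with $\Pi$ as in Lemma 4, the normalized random projection is
$$b_i=(P_Sa_i,\ \rho_i\tilde u_i),\qquad\tilde u_i=\Pi u_i/\|\Pi u_i\|.\tag{NRP}$$
Its dimension is at most $K+2m$. It is an isometry on the data if $\mathrm{OPT}=0$, so we rescale to $\mathrm{OPT}=1$.

For $\varphi\in\mathbb R^n$, define $\|\varphi\|_p=(\sum_i\mu_i|\varphi_i|^p)^{1/p}$ and
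$$U\varphi=\sum_i\mu_i\varphi_iu_i,\qquad\tilde U\varphi=\sum_i\mu_i\varphi_i\tilde u_i,\qquad\Delta_p(\varphi)=\sqrt{p/m}\,\big(\|\varphi\|_1+e^{-p}\|\varphi\|_2\big).$$
Let $p_1=2+\log K$ and $p_2=2+\log m$.

**Proposition 6.** Let $m\ge C_0K$, where $C_0$ is a large absolute constant. With probability at least $0.9$, the following hold.

- (a) Both $\sum_i\mu_iu_iu_i^\top$ and $\sum_i\mu_i\tilde u_i\tilde u_i^\top$ have norm $\lesssim1/m$. Hence $\|U\varphi\|,\|\tilde U\varphi\|\lesssim\|\varphi\|_2/\sqrt m$.
- (b) For all $\varphi,\varphi'$, $\ \big|\|\tilde U(\varphi+\varphi')\|-\|U(\varphi+\varphi')\|\big|\lesssim\Delta_{p_1}(\varphi)+\Delta_{p_2}(\varphi')$.
- (c) There is a set $\mathcal B$ of pairs with $\sum_{(i,j)\in\mathcal B}\mu_i\mu_j\lesssim m^{-6}$ such that, outside $\mathcal B$, $\ \|\tilde u_i-\tilde u_j\|^2=\big(1+O(\sqrt{\log m/m})\big)\|u_i-u_j\|^2$.
- (d) $\sum_i\mu_i\|\tilde u_i-\Pi u_i\|^z\lesssim m^{-z/2}$.

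*Proof.* By Markov's inequality, it suffices to prove a fixed number of bounds in expectation. Put $\tau_i=\|\tilde u_i-\Pi u_i\|=|\|\Pi u_i\|-1|$. Lemma 4(2) gives $\mathbb E\|\tau\|_p\lesssim\sqrt{p/m}$. The case $p=z$ is (d).

For (a), let $\Sigma=\sum_i\mu_iu_iu_i^\top$. Lemma 4(1), applied to the image of the unit ball under $\Sigma^{1/2}$, gives $\mathbb E\|\Pi\Sigma^{1/2}\|\lesssim m^{-1/2}$. The indices with $\|\Pi u_i\|\ge1/2$ contribute at most $4\Pi\Sigma\Pi^\top$ to $\sum_i\mu_i\tilde u_i\tilde u_i^\top$. The others have total mass at most $4\|\tau\|_2^2\lesssim1/m$.

For (b), let $p^*=p/(p-1)$ and $\mathcal T_p=\{U\varphi:\sqrt p\,\|\varphi\|_{p^*}\le1\}$. Then
$$\mathbb E\sup_{x\in\mathcal T_p}|\langle g,x\rangle|\le p^{-1/2}\Big(\sum_i\mu_i\,\mathbb E|\langle g,u_i\rangle|^p\Big)^{1/p}\le1.$$
Apply Lemma 4(1) to $\mathcal T_{p_1}+\mathcal T_{p_2}$, and use $\|\tilde U\varphi-\Pi U\varphi\|\le\|\varphi\|_{p^*}\|\tau\|_p$. This bounds the left side of (b) by a constant times $\sqrt{p_1/m}\,\|\varphi\|_{p_1^*}+\sqrt{p_2/m}\,\|\varphi'\|_{p_2^*}$. Finally,
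$$\|\varphi\|_{p^*}\le\|\varphi\|_1^{1-2/p}\|\varphi\|_2^{2/p}\le e^2\big(\|\varphi\|_1+e^{-p}\|\varphi\|_2\big).$$

For (c), fix a plane containing $u_i$ and $u_j$. With probability $1-O(m^{-6})$, both singular values $s_1,s_2$ of $\Pi$ on this plane are $1+O(\sqrt{\log m/m})$. On its unit circle, $u\mapsto\Pi u/\|\Pi u\|$ has angular derivative $s_1s_2/\|\Pi u\|^2$. So angles, and hence chords, change by a factor $1+O(\sqrt{\log m/m})$. ∎

### 3.2 Cost Guarantees of the Embedding

We compare costs through the reweighting of Weiszfeld (1937). The weights are large for points close to a center, so these points need a separate estimate.

**Lemma 7.** If (a)–(c) hold, then every $I\subseteq[n]$ satisfies
$$|\operatorname{cost}(B,I)-\operatorname{cost}(A,I)|\lesssim E_I:=\frac{\sqrt{\log K}}m\Big(\sqrt{\mu(I)}+\frac1K\Big)+\frac{\sqrt{\log m}}{m^{3/2}}.$$

*Proof.* The hypotheses are symmetric in $u$ and $\tilde u$, so we only bound $\operatorname{cost}(B,I)-\operatorname{cost}(A,I)$ from above.

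In both costs, add $\rho_i^2/m^2+\zeta$ to the $i$-th squared distance, where $\zeta>0$ will tend to zero. Each cost changes by at most $\mu(I)/m+n\zeta^{z/2}$, and $\mu(I)/m\lesssim E_I$. Let $c$ minimize the smoothed cost for $A$, and put
$$d_i^2=\|a_i-c\|^2+\rho_i^2/m^2+\zeta,\qquad w_i=d_i^{z-2}.$$
Then $c$ is the $w$-weighted mean of the $a_i$, $i\in I$. Let $r_i=\rho_iu_i$ and $\tilde r_i=\rho_i\tilde u_i$, and write $\operatorname{Var}(r;J)=\min_v\sum_{i\in J}w_i\|r_i-v\|^2$.

Use the $w$-weighted mean of the $b_i$ as the center for $B$. Since $t\mapsto t^{z/2}$ is concave and the components in $S$ agree, the smoothed cost of $B$ exceeds that of $A$ by at most $\frac z2(\operatorname{Var}(\tilde r;I)-\operatorname{Var}(r;I))$.

Split $I$ into $J_1=\{i:d_i\ge\rho_i/2\}$ and $J_2=I\setminus J_1$. Let $W_1,W_2$ be their total weights. Let $v,v_1,v_2$ be the weighted means of the $r_i$ over $I,J_1,J_2$. Then
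$$\operatorname{Var}(r;I)=\operatorname{Var}(r;J_1)+\operatorname{Var}(r;J_2)+W\|v_1-v_2\|^2,\qquad W=\frac{W_1W_2}{W_1+W_2}.$$
Terms involving an empty set are absent. We show that each term changes by $O(E_I)$ when $r$ is replaced by $\tilde r$. Note that $w_i\rho_i^{2-z}=(\rho_i/d_i)^{2-z}$ is at most $2$ on $J_1$ and at most $m$ on $J_2$.

*The first term.* Let $\varphi_i=w_i\rho_i^{1-z}/\sqrt{W_1}$ for $i\in J_1$ with $\rho_i>0$, and $\varphi_i=0$ otherwise. Then $U\varphi=\sqrt{W_1}v_1$, $\|\varphi\|_2^2\le2$, and $\|\varphi\|_1^2\le2\mu(I)$. The term equals $\sum_{J_1}w_i\rho_i^2-\|U\varphi\|^2$. By (a) and (b), it changes by $O(\Delta_{p_1}(\varphi)/\sqrt m)=O(E_I)$.

*The second term.* For $i\in J_2$ we have $\|r_i-v\|\le d_i<\rho_i/2$. Hence $\frac23\|v\|\le\rho_i\le2\|v\|$ and $\langle u_i,v\rangle\ge\|v\|/3>0$. By (a), $\mu(J_2)\lesssim1/m$. It follows that $\operatorname{Var}(r;J_2)\le\sum_{J_2}d_i^z\lesssim1/m$. We also have
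$$\operatorname{Var}(r;J_2)=\frac1{2W_2}\sum_{i,j\in J_2}w_iw_j\big((\rho_i-\rho_j)^2+\rho_i\rho_j\|u_i-u_j\|^2\big).$$
By (c), the pairs outside $\mathcal B$ change this by $O(\sqrt{\log m}/m^{3/2})$. Let $\chi_i=w_i\rho_i^{1-z}/\sqrt{W_2}$ on $J_2$ and $\chi_i=0$ elsewhere, so that $\|\chi\|_2^2\le m$. By Cauchy–Schwarz, the pairs in $\mathcal B$ change it by at most $2\sum_{\mathcal B}\mu_i\mu_j\chi_i\chi_j\lesssim m^{-3}\|\chi\|_2^2\le m^{-2}$.

*The third term.* Since $v$ is the weighted mean over $I$,
$$W_1\|v-v_1\|=\Big\|\sum_{J_2}w_i(r_i-v)\Big\|\le\sum_{J_2}\rho_i^{z-1}\lesssim\frac1{m\|v\|}.$$
Together with $\sqrt{W_1}\|v_1\|\lesssim m^{-1/2}$, this gives $\sqrt{W_1}\|v\|\lesssim m^{-1/2}$. Now
$$\sqrt W(v_1-v_2)=U\big(\sqrt{W/W_1}\,\varphi+\varphi'\big),\qquad\varphi'=-\sqrt{W/W_2}\,\chi.$$
Here $\|\varphi'\|_1\le2\sqrt{W_1}\|v\|\lesssim m^{-1/2}$ and $\|\varphi'\|_2\le\sqrt m$. Thus $\Delta_{p_2}(\varphi')\lesssim\sqrt{\log m}/m$. The displayed vector and its counterpart under $\tilde U$ both have norm $O(m^{-1/2})$. By (b), the third term changes by $O\big((\Delta_{p_1}(\varphi)+\Delta_{p_2}(\varphi'))/\sqrt m\big)=O(E_I)$. ∎

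**Theorem 8.** Let $m\ge C_0K$. With probability at least $0.9$, the embedding (NRP) satisfies
$$|\operatorname{cost}(B,\mathcal V)-\operatorname{cost}(A,\mathcal V)|\lesssim\frac{\sqrt{K\log K}}m\,\mathrm{OPT}\qquad\text{for all }\mathcal V.$$
Consequently, $m_z(K,\epsilon)\lesssim\Phi(K,\epsilon)$ and $m_z^{\rm lin}(K,\epsilon)\lesssim\Phi(K,\epsilon)+\epsilon^{-2}$.

*Proof.* Sum Lemma 7 over the parts, using $\sum_\alpha\sqrt{\mu(I_\alpha)}\le\sqrt K$ and $\log m/m\lesssim\log K/K$.

If $K>\epsilon^{-2}\log K$, then $\Phi=\epsilon^{-2}\log K$ and $\log(1/\epsilon)\lesssim\log K$, so both consequences follow from Theorem 2. Otherwise $\Phi=\epsilon^{-1}\sqrt{K\log K}\ge K$, and we take $m$ to be a large multiple of $\Phi$.

For a linear map, replace $\tilde u_i$ by $\Pi u_i$. By (1) and (d), this adds a relative error $O(m^{-1/2})$. So a large multiple of $\Phi+\epsilon^{-2}$ suffices. ∎

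**Remark 9.** We add two comments on the construction.

1. The optimal centers can be replaced by a constant-factor approximate solution. The rest of the construction takes at most $m+1$ eigenvector computations and one random projection.
2. Treating a principal subspace exactly and the remainder randomly is a known device (Błasiok and Tsourakakis, 2016; Meyer et al., 2021). So is using known norms to sharpen a random projection (Li et al., 2006).

## 4 Optimality among All Embeddings

Fix integers $k\ge k_0$ and $s\ge1$, where $k_0$ is large and depends only on $z$. Put
$$N=sk,\quad T=\lfloor k^{1/4}\rfloor,\quad q=\lceil\log^3k\rceil,\quad L=\frac{\log k}{100},\quad\theta=\sqrt{L/q}.$$
Below, $o(1)$ refers to $k\to\infty$, uniformly in $s$.

**Theorem 10.** Let $K\ge2k+2$. There is a data set such that every $\epsilon$-sketch of dimension $m\le N/2$ has $\epsilon\ge c_1\sqrt{k\log k}/N$, where $c_1>0$ depends only on $z$.

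The proof has three parts. We first turn cost preservation into an inequality for inner products. We then show that the sketch is almost linear on a part of the data. Finally, we exploit the kernel of a matrix of rank at most $m$.

An $\epsilon$-sketch remains a sketch for larger $\epsilon$, and $c_1\sqrt{k\log k}>1$ for large $k$. So we may assume
$$1/N\le\epsilon\le\sqrt{k\log k}/N,\qquad\text{and hence}\qquad\eta:=\epsilon Ts\le k^{-1/4+o(1)}.$$

### 4.1 The Hard Data Set

**Lemma 11.** There are $T$ orthonormal bases of $\mathbb R^N$, with vectors $v_1,\dots,v_{TN}$, such that for every $\|w\|\le1$, fewer than $N$ indices $l$ satisfy $\theta\sqrt N|\langle w,v_l\rangle|>1$.

*Proof.* Choose the bases independently and uniformly. Fix a unit vector $w$ and a set $J$ of $N$ indices. A standard Gaussian vector is a uniform unit vector times an independent radius of mean square $N$. Jensen's inequality therefore gives
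$$\mathbb E\exp\Big(\frac N4\sum_{l\in J}\langle w,v_l\rangle^2\Big)\le2^{N/2}.$$
Take a union bound over at most $(eT)^N$ sets $J$ and a $1/2$-net of size at most $5^N$. With positive probability, $\sum_{J}\langle w,v_l\rangle^2\le C\log T$ for all such $J$ and all $\|w\|\le1$. The claim follows because $\theta^{-2}>C\log T$. ∎

We define three layers of unit vectors $x(\omega)\in\mathbb R^N$. The use of basis vectors together with sparse sums goes back to Larsen and Nelson (2017).

- $\Omega_1=[N]\times\{\pm1\}$, with $x(l,\sigma)=\sigma e_l$.
- $\Omega_2=[TN]\times\{\pm1\}$, with $x(l,\sigma)=\sigma v_l$.
- $\Omega_3=\Omega_2^q$. Put $x^\circ(\omega)=q^{-1/2}\sum_{i}x(\omega_i)$. Let $x(\omega)=x^\circ/\|x^\circ\|$ if $\|x^\circ\|\ge1/2$, and $x(\omega)=x(\omega_1)$ otherwise.

Let $\nu_j$ be the uniform probability measure on $\Omega_j$, and let $\nu=\nu_1+\nu_2+\nu_3$ on the disjoint union $\Omega$. Flipping all signs defines $-\omega$, and $x$ is odd. The matrix $\int xx^\top d\nu_j$ equals $I/N$ for $j=1,2$ and is at most $5I/N$ for $j=3$. Also,
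$$\int\|x-x^\circ\|^2d\nu_3\le4\int(\|x^\circ\|^2-1)^2d\nu_3\le8/N.\tag{2}$$

The data set has $M\nu(\omega)$ *light* copies of each $x(\omega)$. Here $M\ge(kN|\Omega|)^2$ is chosen to make these numbers integers. It also has $N^2M$ *heavy* copies of each of $\pm e_0$, where $e_0$ is a unit vector orthogonal to $\mathbb R^N$. A sketch may send copies of one point to different places.

The heavy groups fix the centers of their clusters, as the next lemma shows.

**Lemma 12.** Let $H$ consist of $N^2M$ points with optimal center $p$, and let $J$ consist of at most $3M$ points. If $\operatorname{cost}(H\cup J)\le8M$, then
$$\operatorname{cost}(H\cup J)=\operatorname{cost}(H)+\sum_{y\in J}\|y-p\|^z+O(M/N).$$

*Proof.* The center $p$ gives the upper bound. If $c$ is optimal for $H\cup J$, Minkowski's inequality on $H$ gives $\|c-p\|\le2(8/N^2)^{1/z}\lesssim1/N$. Replacing $c$ by $p$ therefore changes the sum over $J$ by $O(M/N)$, and it does not increase the sum over $H$. ∎

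### 4.2 From Clustering Costs to Inner Products

Write $\mathbb E_\alpha$ for the average over $\alpha\in[k]$. A *test* is a family $g=(g_1,\dots,g_k)$ of real functions on $\Omega$ such that
$$\mathbb E_\alpha|g_\alpha(\omega)|\le1\ \text{ for all }\omega,\qquad\int|g_\alpha|\,d\nu\le1\ \text{ for all }\alpha.$$
Tests form a symmetric convex set. For $F:\Omega\to\mathbb R^m$, put
$$D(g,h)=\mathbb E_\alpha\Big[\Big\langle\int g_\alpha F\,d\nu,\int h_\alpha F\,d\nu\Big\rangle-\Big\langle\int g_\alpha x\,d\nu,\int h_\alpha x\,d\nu\Big\rangle\Big].$$

**Proposition 13.** An $\epsilon$-sketch in $\mathbb R^m$ yields an odd map $F:\Omega\to\mathbb R^m$ such that $D(g,g)\le C\epsilon$ for every test $g$, and
$$\int\big|\|F\|^2-1\big|d\nu_1\lesssim\epsilon s,\qquad\int\big|\|F\|^2-1\big|d\nu_2\lesssim\eta,\qquad\int\|F\|^2d\nu_3\le1+C\eta.\tag{3}$$

*Proof.* In this proof, $\int$ denotes $1/M$ times the sum over the light copies. For functions on $\Omega$, this is integration against $\nu$.

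*Step 1: removing the heavy points.* Translate the sketch so that the images of the two heavy groups have optimal centers $\pm p$. Let $M\kappa\ge0$ be the sum of their costs, and let $y$ denote the image of a light copy.

Every partition in which each heavy group lies in its own part has original cost at most $6M$. Add sets $J_\pm$ of light copies to the heavy groups, and split the remaining copies into $P_1,\dots,P_{2k}$. Lemma 12, applied in both spaces, gives
$$\Big|\kappa+\sum_\pm\int_{J_\pm}\big(\|y\mp p\|^z-2^{z/2}\big)+\frac1M\sum_\alpha\big(\operatorname{cost}(B,P_\alpha)-\operatorname{cost}(A,P_\alpha)\big)\Big|\lesssim\epsilon.\tag{4}$$
In particular, $\kappa$ and $\int\|y\mp p\|^z$ are $O(1)$.

Next consider the partition with one part. Move the heavy images to $\pm p$ and the light images to $p$, and do the same in the original data with $e_0$. By (1), $\|p\|=1+O(\epsilon)$. So (4) remains true after normalizing $p$ to a unit vector.

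Take all $P_\alpha$ empty and compare the largest and the smallest value in (4). This gives $\int\big|\|y-p\|^z-\|y+p\|^z\big|\lesssim\epsilon$. The number $(\|y\|^2+1)^{z/2}$ lies between $\|y-p\|^z$ and $\|y+p\|^z$. So both integrands in (4) may be replaced by
$$\beta=(\|y\|^2+1)^{z/2}-2^{z/2}.$$
The case of empty $P_\alpha$ gives $\int\beta\le C\epsilon$. Subtracting that case, we obtain for all disjoint sets $P_1,\dots,P_{2k}$ of light copies
$$\Big|\sum_\alpha\Big(\frac{\operatorname{cost}(B,P_\alpha)-\operatorname{cost}(A,P_\alpha)}M-\int_{P_\alpha}\beta\Big)\Big|\lesssim\epsilon.\tag{5}$$

*Step 2: normalizing the images.* If $z=2$, put $\hat y=y$. Suppose that $z<2$. The function $\Gamma(t)=t^{z/2}-(t+1)^{z/2}$ is increasing, with derivative $\gtrsim1$ on $(0,2]$.

Let $P$ be the set of copies with $\|y\|<1$. Any center $c$ on the line of a unit vector $v$ satisfies $\|x-c\|^z\ge1-\langle x,v\rangle^2$. Hence $\operatorname{cost}(A,P)/M\ge\int_P1-7/N$. Also $\operatorname{cost}(B,P)/M\le\int_P\|y\|^z$. By (5),
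$$\int_P\big(\Gamma(1)-\Gamma(\|y\|^2)\big)\lesssim\epsilon.$$
Thus $\int_P|\beta|\lesssim\epsilon$. Since $\beta\ge0$ outside $P$ and $\int\beta\le C\epsilon$, we get $\int|\beta|\lesssim\epsilon$.

Put $\hat y=y/\|y\|$, or any unit vector if $y=0$. Since $|\beta|\asymp\big|\|y\|-1\big|(1+\|y\|)^{z-1}$, we have
$$\|y-\hat y\|^z\lesssim|\beta|,\qquad\big|\|y-c\|^z-\|\hat y-c\|^z\big|\lesssim|\beta|\quad\text{for }\|c\|\le1.\tag{6}$$

For every $z$, let $f(\omega)$ be the average of $\hat y$ over the copies of $\omega$, and let $F(\omega)=(f(\omega)-f(-\omega))/2$.

*Step 3: an inequality for means.* Let $\pi_1,\dots,\pi_{2k}\ge0$ be functions on $\Omega$ with sum at most one. Let $c_\alpha$ and $c'_\alpha$ be the $\pi_\alpha$-weighted means of $x$ and $\hat y$, ignoring any $\pi_\alpha$ that vanishes. We claim that
$$\sum_\alpha\Big(\int\pi_\alpha\Big)\big(\|c_\alpha'\|^2-\|c_\alpha\|^2\big)\le C\epsilon.\tag{7}$$

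Write $d_\alpha=\|x-c_\alpha\|\le2$ and $d'_\alpha=\|\hat y-c'_\alpha\|$. Assign each light copy independently to at most one set, choosing $P_\alpha$ with probability $\frac12\pi_\alpha d_\alpha^{2-z}\le\pi_\alpha$.

The point $c_\alpha$ minimizes $c\mapsto\int\pi_\alpha d_\alpha^{2-z}\|x-c\|^z$. Indeed, either $d_\alpha$ vanishes on the whole support of $\pi_\alpha$, or it is positive and the gradient at $c_\alpha$ is zero. The number of copies of each $\omega$ in $P_\alpha$ has standard deviation at most $\sqrt M$, and optimal centers lie in the unit ball. Therefore
$$\mathbb E\operatorname{cost}(A,P_\alpha)/M\ge\tfrac12\int\pi_\alpha d_\alpha^2-O(|\Omega|/\sqrt M).$$
These errors sum to $O(1/N)$. For the sketch we use the center $c'_\alpha$. Young's inequality gives
$$\int\pi_\alpha\big(d_\alpha^{2-z}(d'_\alpha)^z-d_\alpha^2\big)\le\frac z2\int\pi_\alpha\big((d'_\alpha)^2-d_\alpha^2\big)=\frac z2\int\pi_\alpha\big(\|\hat y\|^2-1+\|c_\alpha\|^2-\|c'_\alpha\|^2\big).$$
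Now take expectations in (5). If $z=2$, the term $\|\hat y\|^2-1$ cancels $\beta$. If $z<2$, this term vanishes, and (6) and $\int|\beta|\lesssim\epsilon$ bound the remaining errors. This proves (7).

*Step 4: conclusion.* Let $g$ be a test. Replacing it by its odd part preserves $D(g,g)$, so assume that it is odd. Apply (7) to the $2k$ functions
$$\frac{|g_\alpha|\pm g_\alpha+\lambda_\alpha}{3k},\qquad\lambda_\alpha=\frac13\Big(1-\int|g_\alpha|\Big).$$
Each has integral $1/(3k)$. The means of $x$ are $\pm\int g_\alpha x$. The means of $\hat y$ are $\pm\int g_\alpha F$ plus a vector that does not depend on the sign. The parallelogram law gives $D(g,g)\le C\epsilon$.

Let $j\in\{1,2\}$ and let $X\subset\Omega_j$ have at most $k$ elements. Apply (5) with one part for each $\omega\in X$, consisting of its copies. These parts have original cost zero. We obtain
$$\sum_{\omega\in X}\nu(\omega)\big|\|f(\omega)\|^2-1\big|\lesssim\epsilon.$$
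For $z=2$, this follows by treating the two signs of $\|f\|^2-1$ separately. For $z<2$, note that $1-\|f(\omega)\|^2$ is the variance of the unit vectors $\hat y$ in the part. It is at most a constant times their average $z$-th power distance to any center, and (6) applies.

Likewise, (7) for the indicators of $k$ pairs $\{\omega,-\omega\}$ bounds the sum of $\nu(\omega)\|f(\omega)+f(-\omega)\|^2$ over these pairs by $O(\epsilon)$. Cover $\Omega_1$ by $O(s)$ such families and $\Omega_2$ by $O(Ts)$. The parallelogram law gives the first two bounds in (3).

The last bound is clear for $z<2$, where $\|F\|\le1$. For $z=2$, we have $\int\|y\|^2\le3+C\epsilon$, and the first two layers account for at least $2-C\eta$. ∎

### 4.3 Near Linearity of the Sketch

For $j\in\{1,2\}$, split the indices $l$ of $\Omega_j$ into equal blocks $J_1,\dots,J_k$. Let $\xi_l$ be independent uniform signs. The *sign test* on $\Omega_j$ is $g_\alpha(l,\sigma)=k\sigma\xi_l\mathbf 1[l\in J_\alpha]$. By (3),
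$$\mathbb E_\xi D(g,g)=\frac1{|J_1|}\int(\|F\|^2-1)\,d\nu_j\ge-C\epsilon.$$
Let $h$ be a test that may depend on $\xi$, and let $0<\lambda\le1$. Apply Proposition 13 to $(g\pm\lambda h)/2$, and use $D(h,h)\ge-\mathbb E_\alpha\|\int h_\alpha x\,d\nu\|^2$. This gives
$$\mathbb E_\xi|D(g,h)|\lesssim\frac\epsilon\lambda+\lambda\,\mathbb E_{\alpha,\xi}\Big\|\int h_\alpha x\,d\nu\Big\|^2.\tag{8}$$

On $\Omega_2$ put $\bar F=F/\max\{1,\|F\|\}$. On $\Omega_3$ put $F^\circ(\omega)=q^{-1/2}\sum_i\bar F(\omega_i)$, so that $\|F^\circ\|\le\sqrt q$.

**Lemma 14.** $\int\|F-F^\circ\|^2d\nu_3\le k^{-1/8+o(1)}$.

*Proof.* Let $g$ be the sign test on $\Omega_2$. For $i\in[q]$, let $h_\alpha(\omega)=g_\alpha(\omega_i)$ on $\Omega_3$. This is a test. Averaging over the signs gives $\mathbb E_\xi\|\int h_\alpha x\,d\nu\|^2\le1/(Ts)$ and $\mathbb E_\xi D(g,h)=\gamma_i/(Ts)$, where
$$\gamma_i=\int\big(\langle F(\omega),F(\omega_i)\rangle-\langle x(\omega),x(\omega_i)\rangle\big)\,d\nu_3.$$
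Inequality (8) with $\lambda=\sqrt\eta$ yields $|\gamma_i|\lesssim\sqrt\eta$. Expanding squares and using (3), we get
$$\int\Big\|F(\omega)-q^{-1/2}\sum_iF(\omega_i)\Big\|^2d\nu_3\le\int\|x-x^\circ\|^2d\nu_3+C\eta+\frac2{\sqrt q}\sum_i|\gamma_i|.$$
By (2), the right side is $O(1/N+\sqrt{q\eta})$. Replacing $F(\omega_i)$ by $\bar F(\omega_i)$ changes the sum by a vector of mean square $\int(\|F\|-1)_+^2\,d\nu_2\lesssim\eta$. ∎

### 4.4 The Lower Bound

*Proof of Theorem 10.* In this proof, integrals without a measure are over $\nu_3$. Let $V\in\mathbb R^{m\times N}$ have the columns $F(l,+1)$ from $\Omega_1$, and let $Q$ be the orthogonal projection onto $\ker V$. Then $\operatorname{tr}Q\ge N/2$. On $\Omega_3$, put $\delta=x-V^\top F$.

Let $g$ be the sign test on $\Omega_1$, and let $u_\alpha=s^{-1/2}\sum_{l\in J_\alpha}\xi_le_l$. These vectors are orthonormal, and $\mathbb E_{\alpha,\xi}u_\alpha u_\alpha^\top=I/N$. For $h$ supported on $\Omega_3$,
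$$D(g,h)=-s^{-1/2}\,\mathbb E_\alpha\int h_\alpha\langle u_\alpha,\delta\rangle,\qquad\Big\|\int h_\alpha x\Big\|^2\le\frac5N\int h_\alpha^2.$$
So (8) with $\lambda=1$ shows that every nonnegative test $H$ on $\Omega_3$, possibly depending on $\xi$, satisfies
$$\mathbb E_{\alpha,\xi}\int H_\alpha|\langle u_\alpha,\delta\rangle|\lesssim\sqrt s\Big(\epsilon+\frac1N\,\mathbb E_{\alpha,\xi}\int H_\alpha^2\Big).\tag{9}$$

*Step 1: Riesz products.* Put $w_\alpha=Qu_\alpha$ and
$$\psi_\alpha(\omega)=\prod_{i=1}^q\big(1+\theta\sqrt N\langle w_\alpha,x(\omega_i)\rangle\big).$$
Each product has integral one. Two such products, with vectors $w$ and $w'$, have inner product $(1+\theta^2\langle w,w'\rangle)^q$. In particular, $\int\psi_\alpha^2\le e^L$.

Let $\mathbb E$ be any average over $(\alpha,\xi)$ with $\mathbb E\,ww^\top\preceq tI$, and let $Z$ be a vector depending on $(\alpha,\xi)$. Then
$$\int\|\mathbb E(\psi-1)Z\|^2=\sum_{j=1}^q\binom qj\theta^{2j}\big\|\mathbb E\,w^{\otimes j}\otimes Z\big\|^2\le te^L\,\mathbb E\|Z\|^2.\tag{10}$$
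Here we applied $\|\mathbb E\,wX\|^2\le t\,\mathbb EX^2$ to each coordinate $X$ of $w^{\otimes(j-1)}\otimes Z$.

Fix $\xi$ and put $\Lambda=\mathbb E_\alpha|\psi_\alpha|$. By Lemma 11, $\nu_3(\psi_\alpha<0)\le q/T$, so $\int(\psi_\alpha)_-\le e^{L/2}\sqrt{q/T}$. In particular, $\int|\psi_\alpha|\le2$. Using (10) with $t=1/k$ and $Z=1$, we get
$$\nu_3(\Lambda>2)\le\int|\Lambda-1|\le e^{L/2}\big(k^{-1/2}+2\sqrt{q/T}\big)\le e^{-11L}.$$
Let $\Psi_\alpha=(\mathbb E_\xi\psi_\alpha^2)^{1/2}$, and define
$$G=\{\omega\in\Omega_3:\ \mathbb P_\xi(\Lambda>2)\le e^{-8L},\ \ \mathbb E_\alpha\Psi_\alpha\le e^{2L}\}.$$
By Markov's inequality, $\nu_3(G^c)\le2e^{-3L}$. We will bound $\int_G\langle Y,\delta\rangle$ from both sides, where $Y=\mathbb E_{\alpha,\xi}\psi_\alpha u_\alpha$.

*Step 2: the upper estimate.* For $\omega\in G$, Hölder's inequality and Lemma 4(3) give
$$\mathbb E_\xi\big[|\psi_\alpha|\mathbf 1_{\Lambda>2}|\langle u_\alpha,\delta\rangle|\big]\lesssim e^{-2L}\Psi_\alpha\,\mathbb E_\xi|\langle u_\alpha,\delta\rangle|.$$
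The family $H_\alpha=\frac13\mathbf 1_G\big(|\psi_\alpha|\mathbf 1_{\Lambda\le2}+e^{-2L}\Psi_\alpha\big)$ is a test, and $\int H_\alpha^2\le e^L$. Therefore (9) gives
$$\int_G\langle Y,\delta\rangle\le C\sqrt s\,(\epsilon+e^L/N).\tag{11}$$

*Step 3: the lower estimate.* Since $x$ and $\bar F$ are odd on $\Omega_2$,
$$\int\psi_\alpha x^\circ=\sqrt{L/N}\,Qu_\alpha,\qquad\int\psi_\alpha F^\circ=RQu_\alpha,\qquad R=\sqrt{LN}\int\bar Fx^\top d\nu_2.$$
Using $VQ=0$, we obtain
$$\int\langle Y,x^\circ\rangle=\sqrt{\frac LN}\,\frac{\operatorname{tr}Q}N\ge\frac12\sqrt{\frac LN},\qquad\int\langle VY,F^\circ\rangle=\frac{\operatorname{tr}(V^\top RQ)}N=0.$$
Since $\mathbb E_\xi u_\alpha=0$, inequality (10) with $t=1/N$ and (3) show that $\int\|Y\|^2$ and $\int\|VY\|^2$ are $O(e^L/N)$.

By (2), Lemma 14 and the bound on $\nu_3(G^c)$, both $\mathbf 1_Gx-x^\circ$ and $\mathbf 1_GF-F^\circ$ have $L^2(\nu_3)$ norm at most
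$$k^{-1/16+o(1)}+\sqrt{2q}\,e^{-3L/2}=o(e^{-L/2}).$$
As $\langle Y,\delta\rangle=\langle Y,x\rangle-\langle VY,F\rangle$, Cauchy–Schwarz gives
$$\int_G\langle Y,\delta\rangle\ge\tfrac12\sqrt{L/N}-o(N^{-1/2}).$$
Comparing with (11), we find $\epsilon+k^{0.01}/N\gtrsim\sqrt{L/(Ns)}=\sqrt{Lk}/N$. For large $k$, the second term on the left is negligible. ∎

### 4.5 The Optimal Embedding Dimension

Bounded values of $K$ are covered by a simpler data set.

**Lemma 15.** $m_z(2,\epsilon)\gtrsim1/\epsilon$.

*Proof.* Let $A=(e_1,\dots,e_N)$ with $N=\lceil1/\epsilon\rceil$. We may assume $N\ge16$. By the estimate in Step 2 of Proposition 13, a part of size $t$ has cost between $t-1$ and $t$. So all partitions of a sketch into two parts have cost in $[N-4,N+2]$.

Put the origin at an optimal center of the whole sketch. Then $\sum_i\|b_i\|^z\ge N-4$, and
$$\sum_i\big(\|b_i\|^z-\|b_i-c\|^z\big)_+\le6\qquad\text{for every }c.$$
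Taking $c=b_i$ gives $\|b_i\|^z\le6$. Hence at least $N/24$ points have $\|b_i\|\ge1/2$.

Choose $c$ uniformly on the sphere of radius $1/(4\sqrt m)$. For each of these points, $\langle b_i,c\rangle\ge\|c\|^2$ holds with probability bounded below by a constant, and its summand is then $\gtrsim1/m$. Thus $N/m\lesssim1$. ∎

**Theorem 16.** In the general problem setting, $m_z(K,\epsilon)\asymp\Phi(K,\epsilon)$.

*Proof.* The upper bound is Theorem 8.

Suppose first that $K>\epsilon^{-3}$. On $K+1$ points, the partition that merges only $a_i$ and $a_j$ has cost $2^{1-z}\|a_i-a_j\|^z$. A sketch therefore preserves squared distances within $1\pm3\epsilon$. Theorem 3 gives $m_z\gtrsim\epsilon^{-2}\log K$.

Now let $K\le\epsilon^{-3}$. We may assume that $\epsilon$ is small, since otherwise $\Phi$ is bounded. If $K<2k_0+2$, use Lemma 15. Otherwise let $k_*$ be the largest integer with $k_*/\log k_*\le(c_1/2\epsilon)^2$, so that $k_*\asymp\epsilon^{-2}\log(1/\epsilon)$. Put
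$$k=\min\{\lfloor K/2\rfloor-1,\ k_*\},\qquad s=\Big\lfloor\frac{c_1}{2\epsilon}\sqrt{\frac{\log k}k}\Big\rfloor\ge1.$$
Theorem 10 gives $m_z>sk/2\gtrsim\epsilon^{-1}\sqrt{k\log k}$. If $k=\lfloor K/2\rfloor-1$, this is $\gtrsim\epsilon^{-1}\sqrt{K\log K}$. If $k=k_*$, it is $\gtrsim\epsilon^{-2}\log(1/\epsilon)\gtrsim\epsilon^{-2}\log K$. ∎

## 5 The Optimal Dimension of Linear Embeddings

The next theorem shows that no linear map can replace the normalization in (NRP).

**Theorem 17.** If $1\le z<2$, then $m_z^{\rm lin}(K,\epsilon)\asymp\Phi(K,\epsilon)+\epsilon^{-2}$.

*Proof.* By Theorems 8 and 16, it remains to prove $m_z^{\rm lin}(2,\epsilon)\gtrsim\epsilon^{-2}$ for small $\epsilon$.

Let $N=\lceil\epsilon^{-2}\rceil$. Let $\nu$ be the sum of the uniform probability measures on $\{\pm e_1,\dots,\pm e_N\}$ and on the cube $\{\pm N^{-1/2}\}^N$. Take $M\nu(x)$ copies of each such $x$, where $M=N2^N$. Add $N^2M$ copies of each of $0$ and $e_0$. Suppose that a linear map $\Pi$ gives an $\epsilon$-sketch, and put $p=\Pi e_0$.

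As in Step 1 of Proposition 13, $\|p\|=1+O(\epsilon)$, and we may normalize $p$. Each light point can join either heavy group. Comparing the two extreme assignments and using Lemma 12, we get
$$\int\big|\|\Pi x\|^z-\|\Pi x-p\|^z-\Gamma(1)\big|\,d\nu\lesssim\epsilon,$$
where again $\Gamma(t)=t^{z/2}-(t+1)^{z/2}$. By symmetry, the same holds with $-p$. Since $(\|\Pi x\|^2+1)^{z/2}$ lies between the two values $\|\Pi x\mp p\|^z$, it follows that $\int|\Gamma(\|\Pi x\|^2)-\Gamma(1)|\,d\nu\lesssim\epsilon$. Hence
$$\int\min\big\{1,\big|\|\Pi x\|^2-1\big|\big\}\,d\nu\lesssim\epsilon.$$

Let $Z=\Pi^\top\Pi$. On the cube, Lemma 4(3) and the Paley–Zygmund inequality give $\mathbb E(x^\top Zx-1)^2\lesssim\epsilon^2$. Thus $\sum_{i\ne j}Z_{ij}^2\lesssim\epsilon^2N^2$. The basis vectors show that at least $N/2$ diagonal entries lie in $[1/2,2]$.

The principal submatrix on these indices has trace at least $N/4$ and squared Frobenius norm $O(N+\epsilon^2N^2)=O(N)$. The rank of a symmetric matrix is at least its squared trace divided by its squared Frobenius norm. So $\operatorname{rank}\Pi\gtrsim N$. ∎

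**Remark 18.** Two consequences are worth stating.

1. For K-median with fixed $K$, the optimal dimension is $\Theta(1/\epsilon)$ in general and $\Theta(1/\epsilon^2)$ for linear maps.
2. When $K\asymp\epsilon^{-2}$, the optimal dimension is of order $K\sqrt{\log K}$. This exceeds the dimension spanned by any $K$ centers.

## 6 Conclusion and Future Works

In this paper, we showed that $\Theta(\min\{\epsilon^{-1}\sqrt{K\log K},\epsilon^{-2}\log K\})$ dimensions are necessary and sufficient to preserve all $(K,z)$-clustering costs for $1\le z\le2$. For $z<2$, we also determined the optimal dimension of linear maps, which can be quadratically larger.

Both of our main arguments use the concavity of $t\mapsto t^{z/2}$, and the optimal dimension for $z>2$ remains open. It would also be useful to compute an embedding of optimal dimension in a few passes over the data.
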